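\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theo}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Sufficient Decrease and Convergence Rates for Iterative Learning Model Predictive Control with Smooth Certificates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we study discounted iterative learning model predictive control (MPC) with a terminal certificate that is relearned after every trial. Hashimoto, Hashimoto, Kishida and Takai proved that the cost rises by at most a training error $\eps$ per iteration. We subtract from their bound a fixed fraction of the gain of a proximal step on the infinite-horizon problem. This holds for known nonlinear dynamics and every prediction horizon. It requires a Bellman residual of bounded curvature, a Lipschitz terminal policy, a regular terminal set, and globally solved MPC problems that contain a proximal term or have quadratic growth. If the regularity constants are uniform, $\eps$ is small, and the terminal set is a barrier level set or the whole safe set, the best stationarity gap among $j$ iterations is $O(1/j+\eps)$. If the problem is also strongly convex, the cost approaches an $O(\eps)$ neighborhood of the optimum geometrically. Linear-quadratic examples show that, without state constraints, the rate and the neighborhood have the optimal order in the condition number. They also show that, without the proximal term or quadratic growth, the errors can accumulate linearly even from an optimal initial trajectory.
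\end{abstract}

\section{Introduction}
\IEEEPARstart{M}{odel} predictive control (MPC) plans over a short horizon and relies on a terminal cost and a terminal set to account for what happens afterwards \cite{RMD}. When a task is repeated, these terminal components can be built from earlier trials \cite{RB}. Hashimoto, Hashimoto, Kishida and Takai \cite{HHKT} represent them by a neural certificate, which makes the online problem an ordinary nonlinear program. The certificate is trained to satisfy a Bellman inequality on the certified region, and the opposite inequality along the last trajectory. If the two inequalities are violated by at most $\delta_1$ and $\delta_2$, their performance theorem \cite[Theorem 3]{HHKT} states that the cost $J^j$ of trial $j$ obeys
\begin{equation}\label{eq:old}
J^j\le J^{j-1}+\eps,\qquad \eps:=\frac{\gamma^N(\delta_1+\delta_2)}{1-\gamma},
\end{equation}
where $N$ is the horizon and $\gamma$ is the discount factor.

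Inequality \eqref{eq:old} leaves two questions open. When $\eps=0$, it allows the controller to repeat a poor trajectory forever. When $\eps>0$, it gives only $J^j\le J^0+j\eps$, so it allows learning to make the controller steadily worse.

This paper addresses both questions by using the smoothness of the certificate, which plays no role in \eqref{eq:old}. If a trial makes little progress, the Bellman inequality is nearly tight at the predicted terminal states. A nonnegative function of bounded curvature is nearly flat wherever it is nearly zero. The certificate must then carry almost correct first-order information, although it was never trained on derivatives, and the trial must be nearly stationary.

\textbf{Related works on iterative learning MPC:}
Non-increasing cost for terminal components made of stored states was proved in \cite{RB}. The closest optimality result is \cite{RLMFJ}. For constrained linear-quadratic problems, it proves strict improvement and optimality of fixed points under a linear independence constraint qualification, which can fail for short horizons. It gives no rate and assumes exact terminal data. The multi-modal scheme of \cite{MM} has guarantees relative to the limiting costs of its modes. Cost improvement for policies generated from finite-horizon trajectories is studied in \cite{LCLFB}. The scheme of \cite{ZBRL} has a convergence guarantee, and optimizes the whole trajectory by a mixed-integer program between trials.

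\textbf{Related works on approximate terminal components:}
The usual suboptimality bounds depend on the distance from the terminal cost to the optimal value function, or on a uniform policy evaluation error \cite{BT,LKLJM}. The training conditions of \cite{HHKT} do not make either quantity small, since the certificate may be a large overestimate away from the data. Policy-guided MPC \cite{PG} performs no worse than a given policy. Both \cite{ZBRL} and \cite{PG} penalize deviations from a previously computed reference, and our proximal term is a device of the same kind.

\textbf{Related works on smooth upper bounds:}
The flatness principle above is Glaeser's inequality \cite{Gl}. First-order agreement between an objective and a smooth upper bound also underlies the convergence theory of majorization-minimization \cite{RHL,Ma}, and our passage from sufficient decrease to rates follows that theory. We measure stationarity through a Moreau envelope, in the spirit of \cite{DD}. Writing a cost as a sum of Bellman residuals is classical \cite{Kr}. The difficulty here is that the controller never minimizes a surrogate over whole trajectories. The residual is controlled only at predicted states, which need not be visited and need not form a trajectory.

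\textbf{Contributions:}
First, Theorem \ref{th:main} strengthens \eqref{eq:old} to
\[
J^j\le J^{j-1}+\eps-\beta\,\cG^j .
\]
Here $\beta>0$ is explicit, and $\cG^j$ is the gain of an infinite-horizon proximal step over the trajectories compatible with the terminal set. The additional hypotheses are regularity of the certificate and of its terminal set (Assumptions \ref{as:smooth} and \ref{as:set}), and either a proximal term or quadratic growth of the MPC problems (Assumption \ref{as:prox}). The horizon may be $N=1$, and the dynamics may be nonlinear and uncontrollable.

Second, Theorem \ref{th:conv} gives a stationarity bound $O(1/j+\eps)$ and, for strongly convex problems, geometric convergence to within $O(\eps)$ of the optimum. It requires uniform constants. It also requires that the terminal set be the whole safe set or, for small $\eps$, a barrier level set as in \cite{HHKT}. We know of no earlier rate under these training conditions.

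Lastly, Theorem \ref{th:lower} shows that, without state constraints and for $1$-Lipschitz policies, the dependence on the condition number and on $\eps$ is optimal up to absolute constants. Theorem \ref{th:drift} shows, for $\gamma^N>1/2$, that the controller of \cite{HHKT} can drift linearly away from the optimum of a linear-quadratic problem with uniformly smooth certificates. Thus Assumption \ref{as:prox} cannot be dropped.

\section{Preliminaries}
This section fixes the control problem and the measure of progress.

\subsection{System Description}
The plant is the known discrete-time system
\begin{equation}\label{eq:sys}
x_{k+1}=f(x_k,u_k),\qquad x_k\in\cX\setminus\cA,\quad u_k\in\cU .
\end{equation}
The domain $\cX\subseteq\R^n$ and the input set $\cU\subseteq\R^m$ are convex, and the unsafe set $\cA\subset\cX$ is arbitrary. We write $z=(x,u)$, $|\cdot|$ for the Euclidean norm, and $[a]_+=\max\{a,0\}$. The stage cost $\ell(z)$ is nonnegative, and $0<\gamma<1$.

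\subsection{Goal of this paper}
Every trial starts from the same state $x_s$. Let $\cT$ be the set of sequences $\bz=(z_k)_{k\ge0}$ that satisfy \eqref{eq:sys}, start at $x_0=x_s$, and have finite cost
\[
J(\bz)=\sum_{k\ge0}\gamma^k\ell(z_k).
\]
An initial trajectory $\bz^0\in\cT$ is given, and $\bz^j$ is the trajectory of trial $j$. We put
\[
J^*=\inf_{\cT}J,\qquad J^j=J(\bz^j),\qquad \Delta_j=J^j-J^*,\qquad
\|\bz\|^2=\sum_{k\ge N}\gamma^k|z_k|^2 .
\]
For a constant $\kappa>0$, specified in \eqref{eq:kappa}, the \emph{proximal gap} of $\bz\in\cT$ relative to a nonempty set $\cT'\subseteq\cT$ is
\begin{equation}\label{eq:gap}
\cG(\bz;\cT')=\sup_{\bp\in\cT'}\big[J(\bz)-J(\bp)-\kappa\|\bp-\bz\|^2\big]_+ .
\end{equation}
If the gap vanishes, no perturbation within $\cT'$ lowers the cost to first order, and we call $\bz$ \emph{stationary} in $\cT'$. Our goal is to bound this gap by the observed decrease of the cost plus $\eps$.

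\section{Proposed Method}
We describe the controller in Section \ref{sec:mpc} and the requirements on the learned components in Section \ref{sec:cond}.

\subsection{MPC Formulation}\label{sec:mpc}
After trial $j\ge0$, training returns a \emph{certificate}. It consists of a function $V^j:\R^n\to[0,\infty)$, a policy $\pi^j:\cX\to\cU$ and a terminal set $\cS^j\subseteq\cX\setminus\cA$. Fix $N\ge1$ and $\rho\ge0$. At time $t$ of trial $j\ge1$, the controller solves
\begin{equation}\label{eq:mpc}
\begin{aligned}
W_t=\min\ &\sum_{k=t}^{t+N-1}\gamma^k\ell_k(x_k,u_k)+\gamma^{t+N}V^{j-1}(x_{t+N})\\
\text{s.t. }&x_t=x_t^j,\qquad \eqref{eq:sys}\text{ for }t\le k<t+N,\qquad x_{t+N}\in\cS^{j-1}.
\end{aligned}
\end{equation}
It obtains a minimizer $z_{k|t}=(x_{k|t},u_{k|t})$ and applies $u_t^j=u_{t|t}$. It then records the \emph{anchor}
\[
\hat x_{t+N}=x_{t+N|t},\qquad \hat z_{t+N}=\big(\hat x_{t+N},\pi^{j-1}(\hat x_{t+N})\big),
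\]
which is its first prediction for time $t+N$. The stage costs in \eqref{eq:mpc} are
\[
\ell_k(z)=\ell(z)\quad(k<N),\qquad \ell_k(z)=\ell(z)+\rho|z-\hat z_k|^2\quad(k\ge N).
\]
All anchors needed at time $t$ were recorded earlier in the same trial. The proximal term adds no variables or constraints, and $J^j$ is always measured with the true cost $\ell$. For $\rho=0$ and $\cS^j=\{V^j\le c\}$, this is the controller of \cite{HHKT}.

\subsection{Conditions on terminal set and cost}\label{sec:cond}
Define the Bellman residual
\[
g^j(x,u)=V^j(x)-\ell(x,u)-\gamma V^j(f(x,u)).
\]
Our results hold for any training procedure whose output meets the conditions below. The first assumption collects what we use from the setting of \cite{HHKT}.

\begin{assumption}\label{as:basic}
Whenever \eqref{eq:mpc} is feasible, a global minimizer exists and is used. Each ratio $V^j/(1+\ell)$ is bounded on $\cX\times\cU$. There are $\delta_1,\delta_2\ge0$ such that, for every $j\ge0$,
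\begin{align}
f(x,\pi^j(x))&\in\cS^j,& g^j(x,\pi^j(x))&\ge-\delta_1&&\text{for all }x\in\cS^j,\label{eq:super}\\
x_k^j&\in\cS^j,& g^j(z_k^j)&\le\delta_2&&\text{for all }k\ge0.\label{eq:data}
\end{align}
\end{assumption}

In \cite{HHKT}, $\delta_1$ may depend on the state, and its maximum over the predicted terminal states enters \eqref{eq:old}. We take it to be constant, because we also use \eqref{eq:super} at other states. In the next two assumptions the index $j$ is omitted.

\begin{assumption}\label{as:smooth}
The policy $\pi$ is $L_\pi$-Lipschitz on $\cX$, and $g(z)-\frac L2|z|^2$ is concave on $\cX\times\cU$ for some $L>0$.
\end{assumption}

\begin{assumption}\label{as:set}
The terminal set is of one of the following types.

\emph{(T1) No state constraints.} Here $\cS=\cX=\R^n$. Put $L_0=0$.

\emph{(T2) Barrier level set.} Here $\cS=\{x\in\R^n: V(x)\le c\}$, and there is $c_0>0$ such that
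\[
V(f(x,\pi(x)))\le V(x),\qquad \ell(x,\pi(x))\le(1-\gamma)(c-2c_0)\qquad\text{for all }x\in\cS .
\]
For some $G>0$, the function $V$ is $G$-Lipschitz on $\R^n$, and $V\circ f$ and $g$ are $G$-Lipschitz on $\cX\times\cU$. Put $L_0=G^2/((1-\gamma)c_0)$.

\emph{(T3) Separately specified set.} For some $\eta>0$, every point within distance $\eta$ of $\cS$ lies in $\cX$ and satisfies both conditions in \eqref{eq:super}. The function $g$ is $G$-Lipschitz on $\cX\times\cU$. There is $\nu\ge0$ with the following property. If $p,q\in\cX\times\cU$ satisfy $f(p),f(q)\in\cS$, and their midpoint $(x,w)$ has $x\in\cS$, then some $w'\in\cU$ satisfies $f(x,w')\in\cS$ and $|w'-w|\le\nu|p-q|^2$. Put $L_0=2\rho+G(8\nu+1/\eta)$.
\end{assumption}

The constant in \eqref{eq:gap} is
\begin{equation}\label{eq:kappa}
\kappa=\Lambda^2(2L+2L_0+\rho),\qquad \Lambda=\sqrt{1+L_\pi^2}.
\end{equation}

\begin{remark}
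Type (T2) is the design of \cite{HHKT}. The constants $L$, $L_\pi$ and $G$ are finite for $\tanh$ networks when $f$ and $\ell$ are $C^2$ and $\cX\times\cU$ is compact. The bound on $\ell$ is an additional requirement. For the values $\gamma=0.8$, $c=7$ and $\ell=10^{-3}|x-x_F|^2$ used there, it holds if $\cS$ lies within distance $37$ of the goal $x_F$. The initial state is at distance $12$.
\end{remark}

\begin{remark}
Type (T3) allows active state constraints. Its last condition holds with $\nu=0$ if $f$ is linear and $\cS$ is convex. For example, take $f(x,u)=Fx+u$, a positive definite quadratic $\ell$, a compact convex $\cS=\cX\setminus\cA$, and sufficiently large compact sets $\cX$ and $\cU$. The value function
\[
V(x)=\min_{x'\in\cS}\{\ell(x,x'-Fx)+\gamma V(x')\}
\]
is convex and is a minimum of quadratics with a common Hessian. Its minimizer is Lipschitz by strong convexity. It is therefore a certificate of type (T3) with $\delta_1=\delta_2=0$ for every trajectory in $\cT$.
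\end{remark}

The last assumption keeps a trial close to its own predictions.

\begin{assumption}\label{as:prox}
One of the following holds.

(a) $\rho>0$. In this case, put $\sigma=\rho$.

(b) $\rho=0$, and there is $\sigma>0$ such that, for every $t$, each feasible plan $(z_k)$ of \eqref{eq:mpc} has objective value at least $W_t+N\sigma\sum_{k=t}^{t+N-1}\gamma^k|z_k-z_{k|t}|^2$.
\end{assumption}

Case (a) is a design choice and does not restrict the problem. Case (b) holds with $\sigma=\mu/(2N)$ if $f$ is linear, $\ell$ is $\mu$-strongly convex, and $\cX\setminus\cA$, $\cS$ and $V$ are convex.

\section{Theoretical Properties}
We treat feasibility, the growth of the residual, the cost of one trial, and the behavior over many trials, in this order. While trial $j\ge1$ is fixed, $V,\pi,\cS,g$ and the associated constants refer to certificate $j-1$. For $x\in\cS$, define
\begin{equation}\label{eq:r}
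r(x)=\delta_1+\sup\big\{g(x,w)-\rho|w-\pi(x)|^2:\ w\in\cU,\ f(x,w)\in\cS\big\}.
\end{equation}
This number is finite because $g(x,w)\le V(x)$. Taking $w=\pi(x)$ gives
\begin{equation}\label{eq:rpos}
r(x)\ge g(x,\pi(x))+\delta_1\ge0 .
\end{equation}
We also put $\eps_i=\gamma^N\delta_i/(1-\gamma)$, so that $\eps=\eps_1+\eps_2$, and
\[
R^j=\sum_{k\ge N}\gamma^k r(\hat x_k),\qquad M^j=\|\bz^j-\hat\bz\|^2 .
\]
We use the convention $0\cdot\infty=0$.

\subsection{Recursive feasibility}
Feasibility follows from the standard shift argument \cite{RMD,HHKT}. We retain its slack, which is needed later.

\begin{theo}\label{th:feas}
Under Assumption \ref{as:basic}, problem \eqref{eq:mpc} is feasible for all $t\ge0$ and $j\ge1$. Moreover, $\bz^j\in\cT$ and
\begin{equation}\label{eq:energy}
J^j+\rho M^j+R^j\le W_0+\eps_1 .
\end{equation}
\end{theo}

\begin{proof}
We use induction on $j$. By \eqref{eq:data}, the first $N$ steps of $\bz^{j-1}$ are feasible at $t=0$. Suppose that the problem at time $t$ is feasible, and let $k=t+N$. Delete the first input of its minimizer and append any $w\in\cU$ with $f(\hat x_k,w)\in\cS$. One such input is $\pi(\hat x_k)$. The resulting plan is feasible at time $t+1$, and its objective value is
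\begin{equation}\label{eq:shift}
W_t-\gamma^t\ell_t(z_t^j)-\gamma^k\big[g(\hat x_k,w)-\rho|w-\pi(\hat x_k)|^2\big].
\end{equation}
Taking the infimum over $w$ gives
\[
W_{t+1}\le W_t-\gamma^t\ell_t(z_t^j)-\gamma^{t+N}\big(r(\hat x_{t+N})-\delta_1\big).
\]
Summing over $t$ and using $W_t\ge0$ proves \eqref{eq:energy}. In particular, $J^j<\infty$.
\end{proof}

\begin{remark}
We neither use nor claim stability of an equilibrium. The proof of \eqref{eq:old} in \cite{HHKT} invokes stability, but with discounting it does not follow from \eqref{eq:super}. Take $f=2x+u$, $\ell=x^2+u^2$, $\gamma=0.1$, $V=5x^2$ and $\pi=-2x$. Then $\delta_1=0$, whereas the controller with $N=1$ and $\rho=0$ gives $x_{t+1}=4x_t/3$ near the origin.
\end{remark}

\subsection{Growth of the Bellman residual}
The following lemma is the key step. Its right-hand side has no term that is linear in the distance.

\begin{lemma}\label{lem:key}
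Let Assumptions \ref{as:basic}--\ref{as:set} hold, and let $x\in\cS$ and $p=(y,v)\in\cX\times\cU$. For type (T3), suppose also that $f(p)\in\cS$. Then
\begin{equation}\label{eq:key}
g(p)+\delta_1\le 2r(x)+\frac\kappa2\,\big|p-(x,\pi(x))\big|^2 .
\end{equation}
\end{lemma}

\begin{proof}
Write $\bar g=g+\delta_1$ and $d=|p-(x,\pi(x))|$. Reflect $y$ through $x$ to obtain $y'=2x-y$, so that $|y'-x|\le d$. Suppose for now that
\begin{equation}\label{eq:mirror}
y'\in\cX\qquad\text{and}\qquad \bar g(y',\pi(y'))\ge0 .
\end{equation}
Put $q=(y',\pi(y'))$. The midpoint of $p$ and $q$ is $(x,w)$, where $w=(v+\pi(y'))/2\in\cU$. The Lipschitz bound on $\pi$ and the Cauchy--Schwarz inequality give
\[
|p-q|\le2\Lambda d,\qquad |w-\pi(x)|\le\tfrac12\big(|v-\pi(x)|+L_\pi|y-x|\big)\le\tfrac12\Lambda d .
\]
By Assumption \ref{as:smooth}, $\bar g(p)+\bar g(q)\le2\bar g(x,w)+\frac L4|p-q|^2$. Since $\bar g(q)\ge0$,
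\begin{equation}\label{eq:mid}
\bar g(p)\le2\bar g(x,w)+L\Lambda^2d^2 .
\end{equation}
If in addition $f(x,w)\in\cS$, then \eqref{eq:r} gives $\bar g(x,w)\le r(x)+\rho\Lambda^2d^2/4$, and \eqref{eq:key} follows. This settles type (T1), for which \eqref{eq:mirror} and $f(x,w)\in\cS$ always hold.

For the other two types, \eqref{eq:rpos} and the Lipschitz bound on $g$ give
\begin{equation}\label{eq:lip}
\bar g(p)\le r(x)+Gd .
\end{equation}

Consider type (T2). By \eqref{eq:rpos}, $r(x)\ge g(x,\pi(x))\ge(1-\gamma)(V(x)-c+2c_0)$. Hence
\begin{equation}\label{eq:margin}
r(x)\le(1-\gamma)c_0\quad\Longrightarrow\quad V(f(x,\pi(x)))\le V(x)\le c-c_0 .
\end{equation}
If $r(x)>(1-\gamma)c_0$, then $Gd\le r(x)+G^2d^2/(4r(x))\le r(x)+L_0d^2$. If $\Lambda d>c_0/G$, then $Gd\le G^2\Lambda d^2/c_0\le L_0\Lambda^2d^2$. In either case \eqref{eq:lip} implies \eqref{eq:key}. In the remaining case, \eqref{eq:margin} gives $V(y')\le c-c_0+Gd\le c$, so $y'\in\cS$ and \eqref{eq:mirror} holds. It also gives $V(f(x,w))\le c-c_0+G\Lambda d/2\le c$, so $f(x,w)\in\cS$. The first paragraph therefore applies.

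Consider type (T3). If $d>\eta$, then $Gd\le Gd^2/\eta$, and \eqref{eq:lip} suffices. Otherwise \eqref{eq:mirror} holds and $f(q)\in\cS$. Thus some $w'\in\cU$ satisfies $f(x,w')\in\cS$ and $|w'-w|\le4\nu\Lambda^2d^2$. Replace $w'$ by $\pi(x)$ if the latter is closer to $w$. Both properties are preserved, and now $|w'-\pi(x)|\le2|w-\pi(x)|\le\Lambda d$. Consequently,
\[
\bar g(x,w)\le\bar g(x,w')+4G\nu\Lambda^2d^2\le r(x)+(\rho+4G\nu)\Lambda^2d^2 .
\]
Substitution into \eqref{eq:mid} proves \eqref{eq:key}.
\end{proof}

\subsection{Performance cost}
For types (T1) and (T2), let $\cT^j$ consist of the trajectories in $\cT$ whose state at time $N$ lies in $\cS^{j-1}$. For type (T3), require this at all times $k\ge N$. The set $\cT^j$ contains $\bz^{j-1}$. Put $\cG^j=\cG(\bz^j;\cT^j)$. In our main theorem, the regularity constants may vary from trial to trial.

\begin{theo}\label{th:main}
Let Assumptions \ref{as:basic}--\ref{as:set} hold. For every $N\ge1$, $\rho\ge0$ and $j\ge1$,
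\begin{equation}\label{eq:main1}
J^j\le J^{j-1}+\frac{\gamma^N(\delta_1+\delta_2)}{1-\gamma}-\rho M^j-\big[\cG^j-\kappa M^j\big]_+ .
\end{equation}
If Assumption \ref{as:prox} also holds, then
\begin{equation}\label{eq:main2}
J^j\le J^{j-1}+\frac{\gamma^N(\delta_1+\delta_2)}{1-\gamma}-\beta\,\cG^j,\qquad \beta=\frac{\sigma}{\sigma+\kappa}.
\end{equation}
\end{theo}

\begin{proof}
Let $\bp\in\cT^j$, with $p_k=(y_k,v_k)$. Since $J(\bp)<\infty$ and $V/(1+\ell)$ is bounded, $\gamma^kV(y_k)\to0$. Telescoping therefore gives
\[
\sum_{k\ge N}\gamma^kg(p_k)=\gamma^NV(y_N)-\sum_{k\ge N}\gamma^k\ell(p_k).
\]
The first $N$ steps of $\bp$ are feasible for \eqref{eq:mpc} at $t=0$, where there is no proximal term. Hence
\begin{equation}\label{eq:compare}
W_0\le J(\bp)+\sum_{k\ge N}\gamma^kg(p_k).
\end{equation}
Taking $\bp=\bz^{j-1}$ and using \eqref{eq:data} gives $W_0\le J^{j-1}+\eps_2$. Define $D=J^{j-1}-J^j+\eps$. By \eqref{eq:energy},
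\begin{equation}\label{eq:slack}
\rho M^j+R^j\le W_0+\eps_1-J^j\le D .
\end{equation}

For a general $\bp\in\cT^j$, apply Lemma \ref{lem:key} to $\hat x_k$ and $p_k$ for every $k\ge N$. Then \eqref{eq:compare} yields
\[
W_0+\eps_1\le J(\bp)+2R^j+\frac\kappa2\|\bp-\hat\bz\|^2
\le J(\bp)+2R^j+\kappa\|\bp-\bz^j\|^2+\kappa M^j .
\]
By \eqref{eq:energy}, the left-hand side is at least $J^j+R^j$, and $R^j$ is finite. Rearranging and taking the supremum over $\bp$, we obtain
\begin{equation}\label{eq:gapbound}
\cG^j\le R^j+\kappa M^j .
\end{equation}
Thus $R^j\ge[\cG^j-\kappa M^j]_+$, and \eqref{eq:slack} gives \eqref{eq:main1}.

We next show that Assumption \ref{as:prox} implies
\begin{equation}\label{eq:mismatch}
\sigma M^j\le D .
\end{equation}
In case (a), this is part of \eqref{eq:slack}. In case (b), write $z_{k|k-N}=\hat z_k$. For $t\ge1$, the shifted plan $(z_{k|t-1})_{k=t}^{t+N-1}$ is feasible at time $t$. Quadratic growth, \eqref{eq:shift} and \eqref{eq:super} give
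\[
W_t+N\sigma\sum_{k=t}^{t+N-1}\gamma^k|z_{k|t}-z_{k|t-1}|^2
\le W_{t-1}-\gamma^{t-1}\ell(z^j_{t-1})+\gamma^{t-1+N}\delta_1 .
\]
Summing over $t\ge1$, we find
\[
N\sigma\sum_{t\ge1}\sum_{k=t}^{t+N-1}\gamma^k|z_{k|t}-z_{k|t-1}|^2\le W_0+\eps_1-J^j\le D .
\]
For $k\ge N$, the difference $z_k^j-\hat z_k=\sum_{t=k-N+1}^{k}(z_{k|t}-z_{k|t-1})$ is a sum of $N$ terms. The Cauchy--Schwarz inequality now gives \eqref{eq:mismatch}.

Finally, \eqref{eq:slack}--\eqref{eq:mismatch} imply $\cG^j\le(1+\kappa/\sigma)D$, which is \eqref{eq:main2}.
\end{proof}

For $\rho=0$, inequality \eqref{eq:main1} concerns the unmodified controller and subtracts a nonnegative term from \eqref{eq:old}. For $\rho>0$, the formulas for $\beta$ and $\kappa$ do not involve the horizon.

\subsection{Convergence over the iterations}
We now replace $\cT^j$ by a set that does not depend on the learned terminal set. For types (T1) and (T3), put $\bar\eta=\bar D=\infty$. For type (T2), put
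\[
\bar\eta=\frac{c_0}{2G},\qquad \bar D=\gamma^N\min\{(1-\gamma)c_0,\ \sigma\bar\eta^2\}.
\]
Let $\cH(\bz)$ be the proximal gap of $\bz$ relative to all trajectories in $\cT$ whose state at time $N$ is within distance $\bar\eta$ of that of $\bz$. If $\cH(\bz)=0$, then $\bz$ is stationary for the original infinite-horizon problem. For global optimality we use convexity, possibly after a change of variables.

\begin{assumption}\label{as:convex}
There are a convex subset $\mathcal Z$ of a Euclidean space, a convex set $\mathcal C$ of sequences in $\mathcal Z$, and a $1$-Lipschitz map $\Psi:\mathcal Z\to\cX\times\cU$ with the following properties. The function $\ell\circ\Psi$ is $\mu$-strongly convex, with $\mu>0$. The sequences $(\Psi(\zeta_k))_{k\ge0}$ with $\zeta\in\mathcal C$ are exactly the solutions of \eqref{eq:sys} from $x_s$. For type (T2), the set $\mathcal Z$ is bounded.
\end{assumption}

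If $f$ is linear, $\cX\setminus\cA$ is convex and $\ell$ is $\mu$-strongly convex, one can take $\mathcal Z=(\cX\setminus\cA)\times\cU$ and let $\Psi$ be the identity.

\begin{theo}\label{th:conv}
Let Assumptions \ref{as:basic}--\ref{as:prox} hold with the same type and the same constants for all $j$. For type (T3), suppose that $\cS^j=\cX\setminus\cA$.

(i) For every $j\ge1$ with $\Delta_0/j+\eps<\bar D$,
\[
\min_{1\le i\le j}\cH(\bz^i)\le\frac1\beta\Big(\frac{\Delta_0}{j}+\eps\Big).
\]
If $\eps=0$, then $\sum_{j\ge1}\cH(\bz^j)<\infty$.

(ii) If Assumption \ref{as:convex} holds and $\eps\le\bar D/2$, then for all $j\ge0$,
\begin{equation}\label{eq:linear}
\Delta_j\le(1+\theta)^{j_0-j}\Delta_0+\frac{\eps}{\theta},\qquad
\theta=\beta\min\Big\{\frac{\mu}{\mu+2\kappa},\ \frac{\bar\eta}{\operatorname{diam}\mathcal Z}\Big\},\qquad
j_0=\frac{2\Delta_0}{\bar D}.
\end{equation}
For types (T1) and (T3), the second entry of the minimum is omitted, $j_0=0$, and $\eps$ is unrestricted.
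\end{theo}

\begin{proof}
We first prove that
\begin{equation}\label{eq:onestep}
\min\{\beta\cH(\bz^j),\bar D\}\le D=J^{j-1}-J^j+\eps .
\end{equation}
For types (T1) and (T3), we have $\cT^j=\cT$, so this is \eqref{eq:main2}. For type (T2), we may assume $D\le\bar D$. Then \eqref{eq:slack} gives $r(\hat x_N)\le\gamma^{-N}D\le(1-\gamma)c_0$, so $V(\hat x_N)\le c-c_0$ by \eqref{eq:margin}. Also, \eqref{eq:mismatch} gives $|x_N^j-\hat x_N|\le\bar\eta$. Every $y$ within distance $\bar\eta$ of $x_N^j$ therefore satisfies $V(y)\le c-c_0+2G\bar\eta=c$. Hence $\cH(\bz^j)\le\cG^j$, and \eqref{eq:onestep} follows from \eqref{eq:main2}.

Summing \eqref{eq:onestep} gives $\sum_{i=1}^j\min\{\beta\cH(\bz^i),\bar D\}\le\Delta_0+j\eps$, which implies both claims in (i).

For (ii), let $\lambda=\theta/\beta$. Let $\zeta\in\mathcal C$ represent $\bz^j$, and let $\zeta'\in\mathcal C$ represent an arbitrary $\bz'\in\cT$. Put $p_k=\Psi((1-\lambda)\zeta_k+\lambda\zeta_k')$. Then $|p_k-z_k^j|\le\lambda|\zeta_k-\zeta_k'|\le\bar\eta$. Since $\kappa\lambda^2\le\frac\mu2\lambda(1-\lambda)$, strong convexity gives
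\[
\ell(p_k)+\kappa|p_k-z_k^j|^2\le(1-\lambda)\ell(z_k^j)+\lambda\ell(z_k').
\]
Summing with weights $\gamma^k$ shows that $\bp\in\cT$ and $\cH(\bz^j)\ge\lambda(J^j-J(\bz'))$. As $\bz'$ is arbitrary, $\beta\cH(\bz^j)\ge\theta\Delta_j$. By \eqref{eq:onestep},
\[
\Delta_j+\min\{\theta\Delta_j,\bar D\}\le\Delta_{j-1}+\eps .
\]
If $\theta\Delta_j>\bar D$, this gives $\Delta_j\le\Delta_{j-1}-\bar D/2$, and so $\theta\Delta_{j-1}>\bar D$ as well. The indices $j\ge1$ with $\theta\Delta_j>\bar D$ thus form a possibly empty segment $\{1,\dots,j_1\}$ with $j_1\le j_0$. For $j\le j_1$ we have $\Delta_j\le\Delta_0$. For $j>j_1$ we have $\Delta_j\le(\Delta_{j-1}+\eps)/(1+\theta)$. Iterating this inequality proves \eqref{eq:linear}.
\end{proof}

Inequality \eqref{eq:onestep} uses only the constants of one trial. In its setting, when $\eps=0$, every trial is strictly cheaper than its predecessor or is stationary.

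\begin{remark}
Uniformity of the constants is a real restriction for type (T2). The function $V^j$ must rise above $c$ between the data and the obstacle, so $L$ and $G$ may grow without bound if the trajectories approach an obstacle. Theorem \ref{th:main} and \eqref{eq:onestep} then still apply to each trial, but Theorem \ref{th:conv} does not.
\end{remark}

\section{Worst-Case Examples}
This section tests the bounds on two families of unconstrained linear-quadratic problems whose trials can be computed exactly. Both are of type (T1) and have $\delta_1=0$. In both we use the fact that, by telescoping, the objective of \eqref{eq:mpc} without its proximal term equals
\begin{equation}\label{eq:tele}
\gamma^tV(x_t)-\sum_{k=t}^{t+N-1}\gamma^kg(z_k).
\end{equation}

\subsection{Sharpness of the rate and of the error term}
Consider type (T1) with $L_\pi=1$, $L\ge\mu$ and $\rho=2L$. Then $\kappa=8L$ and $\beta=1/5$, so \eqref{eq:linear} gives
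\begin{equation}\label{eq:upper}
\Delta_j\le\Big(1+\frac{\mu}{85L}\Big)^{-j}\Delta_0+85\,\frac L\mu\,\eps .
\end{equation}
The next theorem shows that both occurrences of $L/\mu$ are necessary, whatever the values of $N$, $\gamma$ and $\rho$.

\begin{theo}\label{th:lower}
Let $N\ge1$, $\gamma\in(0,1)$, $\rho\ge0$, $L\ge\mu>0$, $\delta_1=0$ and $\delta_2,\Delta_0\ge0$ be given. There are an unconstrained linear system with $\ell(z)=\frac\mu2|z|^2$, an initial trajectory with suboptimality $\Delta_0$, and certificates satisfying Assumptions \ref{as:basic}--\ref{as:set} with this $L$ and $L_\pi=1$, such that for all $j\ge0$,
\[
\sqrt{\Delta_j}\ge q^j\sqrt{\Delta_0}+(1-q^j)\sqrt{\frac{L\eps}{8\mu}},\qquad q=\frac{L}{L+4\mu}.
\]
\end{theo}

\begin{proof}
Choose $T\ge N$ such that $\Sigma'=\sum_{i=N}^T\gamma^i\ge\gamma^N/(2(1-\gamma))$. Put $\Sigma=\sum_{i=0}^{N-1}\gamma^i$ and $b=\sqrt{\Sigma/\Sigma'}$. The state is $x=(s_0,\dots,s_T,y_1,\dots,y_T)$, and we write $y_0=u$ for the scalar input. The system consists of two delay lines,
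\[
s_0^+=0,\qquad s_i^+=b_is_{i-1},\qquad y_i^+=b_iy_{i-1}\qquad(1\le i\le T),
\]
where $b_N=b$ and all other $b_i$ equal $1$. The initial state has $s_0=\bar s>0$, chosen below, and all other entries zero. Following each input along its delay line gives
\[
J(\bz)=J^*+A\sum_{k\ge0}\gamma^ku_k^2,\qquad A=\tfrac\mu2(\Sigma+b^2\Sigma')=\mu\Sigma .
\]

For $\alpha\in[0,1]$, let $e_\alpha(x)=\frac L4\sum_{i=N}^T(y_i-\alpha s_i)^2$. Let $V_\alpha$ be the optimal value function for the stage cost $\ell+e_\alpha$. In that problem the input $u$ at time $k$ enters only through the term
\[
\gamma^k\big[Au^2+B(u-\alpha s_0)^2\big],\qquad B=\tfrac L4b^2\Sigma'=\tfrac L4\Sigma,
\]
with $s_0$ evaluated at time $k$. Since $B/(A+B)=q$, the optimal policy is $\pi_\alpha(x)=q\alpha s_0$, which is $1$-Lipschitz. The function $V_\alpha$ is a positive definite quadratic form, and its residual with respect to $\ell$ is
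\[
g_\alpha(x,u)=e_\alpha(x)-(A+B)(u-\pi_\alpha(x))^2 .
\]
Thus \eqref{eq:super} holds with $\delta_1=0$. Assumption \ref{as:smooth} holds because the Hessian of $e_\alpha$ has norm $\frac L2(1+\alpha^2)\le L$.

An input takes $N$ steps to affect $e_\alpha$. The unique minimizer of \eqref{eq:tele} therefore follows $\pi_\alpha$. By induction on $t$, all anchors lie on the trajectory of $\pi_\alpha$ from $x_s$. This plan then has zero proximal cost and is also the unique minimizer of \eqref{eq:mpc}. Hence a trial that uses $V_\alpha$ has inputs $(q\alpha\bar s,0,0,\dots)$.

Put $\omega=\frac2b\sqrt{\delta_2/L}$, $a_0=\sqrt{\Delta_0/A}$ and $a_{j+1}=q(a_j+\omega)$. This sequence is bounded, and we choose $\bar s\ge\sup_j(a_j+\omega)$. Let $\bz^0$ have inputs $(a_0,0,\dots)$, and let certificate $j$ have parameter $\alpha_j=(a_j+\omega)/\bar s$. Then $\bz^j$ has inputs $(a_j,0,\dots)$. Along $\bz^j$, the value of $e_{\alpha_j}$ is $\frac L4b^2\omega^2=\delta_2$ at times $N,\dots,T$ and is zero otherwise, so \eqref{eq:data} holds. Finally,
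\[
\Delta_j=Aa_j^2,\qquad a_j=q^ja_0+(1-q^j)\frac{B\omega}{A},\qquad
A\Big(\frac{B\omega}A\Big)^2=\frac{L}{4\mu}\,\delta_2\Sigma'\ge\frac{L\eps}{8\mu}.
\]
These relations give the claim.
\end{proof}

\subsection{Accumulation of errors without the proximal term}
In the second family, Assumption \ref{as:prox} is the only hypothesis of Theorem \ref{th:conv} that fails to hold uniformly in $\delta_2$.

\begin{theo}\label{th:drift}
There is an absolute constant $C$ with the following property. Let $N\ge1$, $1/2<\gamma^N<1$, $\rho=0$ and $\delta_1=0$. There are a stable unconstrained linear system with $\ell(z)=|z|^2$, an initial state, and a constant $L$ depending only on $N$, for which the following holds. For every $\delta_2\in(0,1]$, there are certificates satisfying Assumptions \ref{as:basic}--\ref{as:set} with this $L$ and $L_\pi=0$, such that every problem \eqref{eq:mpc} encountered has a unique minimizer, $\Delta_0=0$, and
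\[
\Delta_j\ge\min\{j\delta_2/C,\ 1\}\qquad\text{for all }j\ge0 .
\]
\end{theo}

\begin{proof}
\emph{The system.} Let $\vartheta=2^{-1/N}$ and $\lambda=\sqrt{\vartheta/\gamma}<1$. The state is $x=(s,y_1,\dots,y_{2N})$. With $y_0=u$, set
\[
s^+=\lambda s,\qquad y_i^+=\lambda y_{i-1}\quad(1\le i\le2N),\qquad x_s=(1,3,\dots,3).
\]
Let $A=\sum_{i=0}^{2N}\vartheta^i$. The optimal input is zero, the optimal value function $V^*$ is a quadratic form, and
\[
J(\bz)=J^*+A\sum_{k\ge0}\gamma^ku_k^2,\qquad V^*(x)-\ell(x,u)-\gamma V^*(f(x,u))=-Au^2 .
\]

\emph{An auxiliary function.} Fix a smooth $\chi:\R\to[0,1]$ that equals $1$ on $[-\frac14,\frac14]$ and vanishes outside $(-\frac12,\frac12)$. For $\tau\in(0,1]$, define
\begin{align*}
\psi(a)&=\tau+2\big(1-\chi(a/6)\big)+2\chi(a/6)(a-2)^2,\\
\phi(a,b)&=(1-\chi(a))\psi(a)+2\chi(a)\big(1-\chi(b/2)\big)\psi(b),\\
\Gamma(w,a,b)&=\phi(a,b)-w^2-\tfrac12\phi(w,a).
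\end{align*}
Then $\psi\ge\tau$ and $\phi\ge0$. We need three properties of $\Gamma$.

(P1) $\Gamma(0,a,b)\ge0$. Indeed, $\frac12\phi(0,a)=(1-\chi(a/2))\psi(a)$. This vanishes if $|a|\le\frac12$, and otherwise it is at most $\psi(a)=\phi(a,b)$.

(P2) If $a=1$ or $a\ge3$, then $\Gamma(\cdot,a,b)$ has the unique maximizer $w=1$, with value $\tau/2$. For such $a$ we have $\phi(a,b)=\psi(a)=2+\tau$ and
\[
w^2+\tfrac12\phi(w,a)=(1-\chi(w))\big(w^2+\tfrac12\psi(w)\big)+\chi(w)(w^2+2+\tau).
\]
The quantity $w^2+\frac12\psi(w)$ equals $2+\frac\tau2+2(w-1)^2$ for $|w|\le\frac32$, and exceeds $2+\frac\tau2$ otherwise. The right-hand side is thus at least $2+\frac\tau2$, with equality only at $w=1$.

(P3) On $[0,1]\times\R^2$, the function $\Gamma$ is Lipschitz in the maximum norm with an absolute constant $C_0$. This holds because $\phi$ is the sum of a constant, a compactly supported smooth function of $a$, and a compactly supported smooth function of $(a,b)$, each affine in $\tau$.

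Define $\Phi(s,y,y')=s^2\phi(y/s,y'/s)$, with value $0$ at $s=0$. The decomposition in (P3) splits $\Phi$ into three terms. Each is homogeneous of degree two and is smooth away from the origin of the variables it involves. Hence $\nabla\Phi$ is Lipschitz, uniformly in $\tau$.

\emph{The certificates.} For $h\in(0,1]$, take the policy $\pi=0$ and
\[
V_h(x)=V^*(x)+A\sum_{i=1}^N\vartheta^{N-i}\Phi(hs,y_i,y_{i+N}).
\]
This function lies between $|x|^2$ and $C_1|x|^2$, where $C_1$ depends only on $N$. By homogeneity and $\vartheta^N=\frac12$, the sum telescopes in the residual:
\[
g_h(x,u)=A\big[\Phi(hs,y_N,y_{2N})-u^2-\tfrac12\Phi(hs,u,y_N)\big].
\]
For $s\ne0$, this equals $A(hs)^2\,\Gamma\big(\frac{u}{hs},\frac{y_N}{hs},\frac{y_{2N}}{hs}\big)$. So Assumption \ref{as:smooth} holds with $L$ depending only on $N$, and (P1) gives \eqref{eq:super} with $\delta_1=0$.

\emph{The trials.} For $h\in[0,1]$, let $\bz(h)$ be the trajectory with inputs $u_k=h\lambda^k$. At time $k$ it has $s=\lambda^k$, and $y_i/s$ equals $3$ if $k<i$ and $h$ if $k\ge i$. The planned inputs do not affect $s$, $y_N$ or $y_{2N}$ in the sum \eqref{eq:tele}, so its terms can be maximized separately. By induction on $t$, the ratio $y_N/(hs)$ in each term is $3/h$ or $1$, and (P2) gives the unique minimizer $u=hs$. A trial that uses $V_h$ therefore produces $\bz(h)$.

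Put $C=C_0+1$, $\tau=\delta_2/(AC)$ and $h_j=\sqrt{\min\{j\tau,1\}}$. Let $\bz^0=\bz(0)$ and $V^j=V_{h_{j+1}}$, so that $\bz^j=\bz(h_j)$. It remains to verify \eqref{eq:data}. Write $h'=h_j$ and $h=h_{j+1}$. The arguments of $\Gamma$ in $g_h$ along $\bz(h')$ differ from those along $\bz(h)$ by at most $1-h'/h$. By (P2) and (P3),
\[
g_h(z_k^j)\le Ah^2\Big[\frac\tau2+C_0\Big(1-\frac{h'}h\Big)\Big]
\le A\Big[\frac\tau2+C_0\big(h^2-(h')^2\big)\Big]\le AC\tau=\delta_2 .
\]
Finally, $\Delta_j=Ah_j^2/(1-\vartheta)\ge\min\{j\delta_2/C,1\}$.
\end{proof}

For $\rho=0$, arbitrarily small training errors can thus produce a loss of at least $1$. For any fixed $\rho>0$, Theorem \ref{th:conv} bounds the loss on the same problem by $O(\delta_2)$ at every iteration, for every sequence of certificates with these constants.

The example also fits the level-set formulation of \cite{HHKT} if $\gamma\ge1-1/C_1$. In that case, $\gamma V_h(f(x,0))\le V_h(x)-|x|^2$ implies $V_h(f(x,0))\le V_h(x)$. Restrict all states and inputs to $[-3,3]$, and take $c$ larger than every $V_h$ on this invariant box. The minimizers found above remain feasible, so the trials are unchanged.

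\section{Summary and Future Direction}
We strengthened the performance bound of \cite{HHKT} to a sufficient-decrease inequality with the same error term, for regular certificates and a controller with a proximal term or quadratic growth. Under the uniformity and terminal-set conditions of Theorem \ref{th:conv}, this gives a stationarity rate for nonlinear problems. For strongly convex problems it gives geometric convergence up to an error that does not accumulate. The examples show that the orders in \eqref{eq:upper} are optimal and that smoothness alone is not enough.

The analysis assumes an exact model and global solution of \eqref{eq:mpc}, and it does not show that a particular training algorithm finds suitable certificates. It remains open to obtain rates for barrier certificates that become steeper as the trajectories approach an obstacle.

\end{document}
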